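# Which Glassy Landscapes Have Canyons? Coloring and Balanced Boolean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Gibbs state of a random constraint satisfaction problem is followed to zero temperature, its energy may vanish (a canyon) or stay positive (a valley). We ask which property of the constraint decides whether canyons occur. We answer on trees with Poisson degrees, for graph coloring and for all balanced Boolean constraints without repeated coordinates. Coloring with any q ≥ 3, and every such Boolean constraint that is not a system of linear equations, has an interval of connectivities where glassy states exist at positive temperature and all of them are canyons. Linear constraints have no such interval. The main step is a proof that clustering strictly precedes rigidity in all these nonlinear problems. For coloring the gap is at least a constant times q, which was known only for large q. On planted random instances, these canyons can be descended to arbitrarily small energy density by bounded rearrangements that never raise the energy.

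---

Random constraint satisfaction problems are mean field glasses whose zero energy configurations are the solutions. Two transitions change the structure of typical solutions as the connectivity $c$ grows. At the clustering point $c_d$, a distant boundary begins to carry information on a variable, so that there are many Gibbs states [1]. At the rigidity point $c_r\ge c_d$, the boundary begins to determine some variables completely [2,3].

Krzakala and Zdeborová [4,5] explored the landscape above the solutions by preparing a state at a temperature $T_p$ and following it to zero temperature. In their XOR-SAT example the states end at positive energy. In their coloring example they reach zero energy. They called these states *valleys* and *canyons*, developing an earlier picture [6,7], and used canyons to explain why local search can succeed in a glassy phase. Their two examples do not say what it is about a constraint that produces canyons. Is coloring the exception, or is XOR-SAT?

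We show in this Letter that the exception is XOR-SAT, and that the reason is linearity. We work on Poisson trees, with coloring and with balanced Boolean constraints that have no repeated coordinates. Within this class, a canyon-dominated phase exists if and only if the constraint is not a linear system. Its proof requires glassy states strictly below $c_r$. For coloring, Sly and Zhang [8] established their existence at zero temperature when the number of colors is large. We give a short argument that covers every $q\ge3$, every nonlinear constraint of the class, and small positive temperatures.

## What a canyon requires

A canyon must meet two opposing conditions. The boundary must select a state, yet the variables must be mobile enough to repair every violated constraint. Mobility is lost at $c_r$, so we look just below it.

The idea, made precise later, is the following. At $c_r$ the frozen structure is marginal: a doubt about a distant variable travels along chains of constraints whose expected number neither grows nor decays. Flipping a chain also changes the number of ways to arrange the unfrozen variables around it. If this number fluctuates, the *square root* of the transmitted odds decays on average. The state is then strictly stable at $c_r$ and survives a little below it. In a linear system the number never changes.

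## Constraint satisfaction models

The energy is the number of violated constraints, each of which involves $k$ variables. We consider two families.

*Coloring.* Here $k=2$, the variables take $q\ge3$ values, and a constraint asks its two variables to differ.

*Boolean constraints.* Fix a nonempty proper subset $R\subset\{\pm1\}^k$. A constraint carries $k$ uniformly random signs $J_j$, and is satisfied when the tuple $(J_js_j)_{j\le k}$ lies in $R$. We assume that:

- $R$ is **balanced**: each coordinate equals $+1$ on exactly half of $R$.
- $R$ has **no repeated coordinates**: no two are equal throughout $R$, or opposite throughout $R$.

These assumptions imply that any two coordinates take all four pairs of values on $R$. We call $R$ **affine** if it is the solution set of a linear system modulo 2. For $k\ge3$, XOR-SAT is affine and not-all-equal SAT is not.

In our tree each variable has a Poisson($c$) number of child constraints. It occupies a uniformly random position in each, and the other positions hold new variables. Distances between variables count the constraints on the path joining them.

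Let $w=e^{-1/T_p}$, and give a tuple the weight $W=1$ if it is satisfying and $W=w$ otherwise. The reference configuration $\sigma$ has a uniform root value, and each constraint completes its tuple with probability proportional to $W$. By balance, this is the free Boltzmann measure at $T_p$. Constraints violated by $\sigma$ are *defects*. They occur independently with probability

$$\epsilon=\frac{wp_0}{1-p_0+wp_0},$$

where $p_0$ is the fraction of violating tuples. By sign or color symmetry, disjoint subtrees described relative to $\sigma$ are independent and identically distributed.

The pair $(c,T_p)$ is **glassy** if the posterior law of the root, given the tree and $\sigma$ at depth $n$, does not tend to the uniform law as $n\to\infty$. We write $T_d(c)$ for the supremum of the glassy temperatures, and

$$c_d=\inf\{c:\text{glassy at }T_p=0\},\qquad c_g=\inf\{c:\text{glassy at some }T_p>0\}.$$

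To find the bottom of a state, attach $k$ independent trees to a central constraint, freeze $\sigma$ at depth $n$, and set the temperature inside to zero. Let $e_n$ be the probability that a uniformly chosen ground state violates the central constraint. The state is a **canyon** if $e_n\to0$, and a **valley** if $\liminf e_n>0$. This is the construction of [4], with $T\to0$ taken before $n\to\infty$.

**Lemma 1.** *Glassiness is preserved by raising $c$ or lowering $T_p$. If $(c,T_p)$ is glassy and $T_p>0$, then $c_d\le c_g\le c(1-\epsilon/p_0)$.*

*Proof.* The observer can ignore constraints, which gives monotonicity in $c$. Put $\rho=\epsilon/p_0$. A constraint draws a uniform tuple with probability $\rho$, and a uniform satisfying tuple otherwise. For $\rho'\le\rho$, it is therefore a constraint of noise $\rho'$ with probability $(1-\rho)/(1-\rho')$, and transmits nothing otherwise. Telling the observer which constraints transmit nothing can only help. So the model with connectivity $c(1-\rho)/(1-\rho')$ and noise $\rho'$ is glassy. Taking $\rho'=0$ gives $c_d\le c_g$, and letting $\rho'\downarrow0$ gives the last inequality. ∎

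## Cavity equations at zero temperature

Call a variable *determined* if a single one of its values minimizes the energy of the subtree below it. With the boundary at depth $n$, let $x_n$ be the probability that the root is determined and agrees with $\sigma$. Let $y_n$ be the probability that it is determined and disagrees. Initially $(x_0,y_0)=(1,0)$.

Energies are integers. So, up to a constant, a child constraint adds 0 to the cost of a root value if it can be satisfied with all its children at optimal values, and adds 1 otherwise. When this cost depends on the root value, we say that the constraint *warns* against the costly value. The numbers of warnings against the different values are independent Poisson variables, with means polynomial in $x_n,y_n,\epsilon$. Hence

$$(x_{n+1},y_{n+1})=\Phi_\epsilon(x_n,y_n)\tag{1}$$

for a smooth map $\Phi_\epsilon$.

A Boolean warning needs two determined children. A determined color needs warnings against $q-1\ge2$ colors. In both families, $p_n=x_n+y_n$ thus obeys

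$$p_{n+1}\le D^2p_n^2,\qquad D=k\max(c,1).\tag{2}$$

At $T_p=0$ we have $y_n=0$, determined means frozen, and $x_{n+1}=F(x_n)$ with

$$F(x)=1-e^{-c\phi(x)}\ \ \text{(Boolean)},\qquad F(x)=\big(1-e^{-cx/(q-1)}\big)^{q-1}\ \ \text{(coloring)}.$$

Here $\phi(x)$ is the probability that a random coordinate of a uniform tuple of $R$ can be deduced when each other coordinate is revealed with probability $x$. It is a polynomial, positive on $(0,1]$ and $O(x^2)$ at zero.

The positive fixed points of $F$ lie on a curve $c=\psi(x)$. The function $\psi$ is analytic on $(0,1)$, and is monotone and divergent near each end. At a fixed point, $F'=1$ exactly when $\psi'=0$. The rigidity point is $c_r=\min\psi$, attained at some $x_r\in(0,1)$, where

$$F(x_r)=x_r,\qquad F'(x_r)=1.\tag{3}$$

For $c<c_r$ the sequence $x_n$ tends to zero, doubly exponentially by (2).

Let $\mathcal X$ be the finite set of critical values of $\psi$ above $c_r$. It is empty for coloring and for XOR-SAT. Indeed, there $\psi'=0$ reduces to $(e^\lambda-1)/\lambda=q-1$ or $k-1$, where $\lambda=cx/(q-1)$ or $cx^{k-1}$, and this equation has one root. For $c>c_r$ outside $\mathcal X$, the largest fixed point has $F'<1$.

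We shall need a formula for $\phi'$. For a partial assignment $\pi$, let $M(\pi)$ be the number of tuples of $R$ that extend it. Superscripts denote flipped coordinates. Take $i\ne j$, a set $S$ of other coordinates, and an assignment $\pi$ of $S\cup\{i,j\}$. Call $(i,j,S,\pi)$ *pivotal* if

$$M(\pi)>0,\qquad M(\pi^i)=0,\qquad M(\pi^{ij})>0.$$

This says that, with $S$ known, revealing $j$ is what allows $i$ to be deduced. Differentiating $\phi$ gives

$$\phi'(x)=\frac1{k|R|}\sum_{\rm pivotal}x^{|S|}(1-x)^{k-2-|S|}M(\pi).\tag{4}$$

The map

$$(i,j,S,\pi)\mapsto(j,i,S,\pi^{ij})\tag{5}$$

is an involution of the pivotal quadruples.

## Glassy states without rigidity

**Theorem 1.** *For every non-affine $R$ in our class, $c_d\le c_g<c_r$. There is an absolute constant $\gamma>0$ such that, for coloring with any $q\ge3$,*

$$c_d\le c_g\le c_r-\gamma q.$$

We treat Boolean constraints here and coloring in the next section. Nonlinearity enters only through the following elementary fact.

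**Lemma 2.** *Let $R$ be a nonempty subset of the cube. Suppose that, after any consistent partial assignment, each coordinate is constant or balanced on the remaining tuples. Then $R$ is affine.*

*Proof.* We use additive notation and induction on $|R|$. The hypothesis passes to restrictions of $R$, and sets of one or two points are affine.

If $|R|>2$, choose a nonconstant coordinate $i$, and a coordinate $j$ that is nonconstant on one of the two halves defined by $i$. Then $j$ is balanced on that half and on $R$, hence also on the other half. So $i$ and $j$ cut $R$ into four equal quarters. The four halves they define are affine by induction. All the quarters are therefore cosets of one subspace $V$. It suffices to find one point in each quarter with total sum zero.

If $V=0$, then $R$ has four points. Each coordinate takes each value an even number of times, so their sum is zero. Otherwise, choose a coordinate that does not vanish on $V$. Either half that it defines is affine and meets all four quarters. In that half, the sum of points from three quarters is a point of the fourth. ∎

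Reveal a uniform tuple of $R$ as in the definition of $\phi(x_r)$, and let $p$ be the posterior probability that the hidden coordinate is $+1$. By Lemma 2, if $R$ is not affine then

$$\kappa=\mathbb E\big[1-2\sqrt{p(1-p)}\,;\ 0<p<1\big]>0.\tag{6}$$

*The posterior recursion.* Let $r$ be the posterior odds that a variable differs from its value in $\sigma$, given the boundary below it. On the boundary $r=0$. Otherwise $r=\prod_a\ell_a$, a product over child constraints. A constraint with reference tuple $\omega$ and parent position $i$ contributes

$$\ell=\frac{\sum_U W(\omega^{U+i})\,r_U}{\sum_U W(\omega^U)\,r_U},\qquad r_U=\prod_{j\in U}r_j,\tag{7}$$

where $U$ runs over the sets of child positions.

The law of $r$ is *symmetric*, meaning that $\mathbb Ef(1/r)=\mathbb E[rf(r)]$ for continuous $f$ with compact support in $(0,\infty)$. Symmetric laws on $[0,\infty)$ are exactly the laws of posterior odds in binary symmetric experiments. They have mean at most 1, are closed under weak limits, and remain symmetric when mass at zero is removed and the law is renormalized.

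*Marks.* We imitate the frozen variables of $c_r$ by marks, which the observer does not see. A boundary variable is marked with probability $x_r$. A constraint is *forcing* if it is not a defect and its marked children determine its parent. An inner variable is marked if it has a forcing child constraint, or if an independent coin of bias $\eta$ comes up.

For $c\le c_r$, choose $\eta\ge0$ so that

$$x_r=\eta+(1-\eta)\big(1-e^{-c(1-\epsilon)\phi(x_r)}\big).$$

Marks then have probability $x_r$ at every level, and $\eta\to0$ as $(c,w)\to(c_r,0)$. We follow the quantities

$$B=\mathbb E\sqrt r,\qquad z=\mathbb E[\sqrt r\,;\text{marked}].$$

Primes on these quantities denote the next level. The Poisson product formula gives

$$B'=e^{-c(1-\mathbb E\sqrt\ell)},$$

$$z'\le\eta B'+B'\big(1-e^{-c\,\mathbb E[\sqrt\ell;\,\text{forcing}]}\big)\le\eta+cB'\,\mathbb E[\sqrt\ell\,;\text{forcing}].\tag{8}$$

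**Lemma 3.** *For every $\delta>0$ there is $z_*>0$ with the following property. If $r$ is symmetric, marks have probability $x_r$, and $z,w\le z_*$, then*

$$\mathbb E\sqrt\ell\le1-\phi(x_r)-\kappa+\delta,\tag{9}$$

$$\mathbb E[\sqrt\ell\,;\text{forcing}]\le(\phi'(x_r)+\delta)\,z+2^k\sqrt w.\tag{10}$$

*Proof.* It suffices to consider sequences of laws with $z,w\to0$. Given a mark, $r$ tends to zero in probability. The laws of $r$ given no mark have bounded means, so along a subsequence they converge to some $\nu$. The limit $x_r\delta_0+(1-x_r)\nu$ is symmetric, and hence so is $\nu$.

We first prove (9). Since $\mathbb E\ell\le1$, defects contribute at most $\sqrt\epsilon$ by the Cauchy–Schwarz inequality. For $\omega\in R$ the denominator of (7) is at least 1. So $\ell$ is continuous in $(w,(r_j))$ and bounded by $\prod_j(1+r_j)$, and $\sqrt\ell$ is uniformly integrable.

The limit of $\mathbb E\sqrt\ell$ is thus $\mathbb E[2\sqrt{\tilde p(1-\tilde p)}]$. Here $\tilde p$ is the posterior for $\omega_i$ when each other coordinate is revealed with probability $x_r$ and is otherwise seen through the experiment $\nu$. By concavity, discarding the observations made through $\nu$ can only increase this expectation. It then equals $1-\phi(x_r)-\kappa$.

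For (10), consider a forcing constraint and let $V$ run over the sets of its unmarked children. For a marked child $j$, put

$$A_j=\sum_V\mathbf 1_R(\omega^{V+i+j})\,r_V,\qquad A_0=\sum_V\mathbf 1_R(\omega^V)\,r_V\ge1.$$

Every tuple of $R$ that flips $i$ must flip a marked child. Subadditivity of the square root therefore gives

$$\sqrt\ell\le\sqrt w\prod_j\sqrt{1+r_j}+\sum_{j\text{ marked}}\sqrt{r_j}\,\sqrt{A_j/A_0}+\sum_{U}\sqrt{r_U},$$

where the last sum is over sets $U$ with at least two marked children. The first term has mean at most $2^k\sqrt w$. The last has mean $O(z^2)$.

In the middle term, let $S$ be the set of marked children other than $j$, and let $\pi$ be the restriction of $\omega$ to $S\cup\{i,j\}$. Then $A_j\neq0$ requires $(i,j,S,\pi)$ to be pivotal. By independence, the mean of this term is $z$ times a coefficient that involves only $\epsilon$ and the law of the unmarked odds. The coefficient converges, again by uniform integrability.

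In the limit, given $\pi$, the ratio $A_j/A_0$ is $M(\pi^{ij})/M(\pi)$ times a likelihood ratio. That ratio compares a uniform extension of $\pi^{ij}$ with a uniform extension of $\pi$, both observed through $\nu$. Its square root has mean at most 1. The limiting coefficient is therefore at most

$$\frac1{k|R|}\sum_{\rm pivotal}x_r^{|S|}(1-x_r)^{k-2-|S|}\sqrt{M(\pi)M(\pi^{ij})}.$$

Bound the geometric mean by the arithmetic mean and apply the involution (5). By (4), the result is $\phi'(x_r)$. ∎

*Proof of Theorem 1 for Boolean constraints.* Equation (3) reads $c_re^{-c_r\phi(x_r)}\phi'(x_r)=1$. Insert (9) and (10) in (8). As long as $z,w\le z_*$, we get

$$z'\le\eta+\vartheta z+2^kc\sqrt w,$$

where $\vartheta$ tends to $e^{-c_r\kappa}<1$ as $\delta\to0$ and $c\to c_r$. Fix a small $\delta<\kappa$. Then choose $c<c_r$ close to $c_r$ and $w\in(0,z_*]$ so small that $\eta+2^kc\sqrt w\le(1-\vartheta)z_*$.

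On the boundary $z=0$, so $z\le z_*$ at every level. By (9), $B\le e^{-c\phi(x_r)}<1$ at every level. If the posterior tended to the uniform law, $B$ would tend to 1. The model is therefore glassy. ∎

## Graph coloring

The same scheme works for coloring, with estimates that are uniform in $q$.

Put $\lambda=c_rx_r/(q-1)$ and $t=e^{-\lambda}$. By (3),

$$x_r=(1-t)^{q-1},\qquad(q-1)\lambda t=1-t.$$

The second equation gives $\lambda>1.25$ for $q=3$ and $\lambda>1.9$ for $q\ge4$. Hence $t<0.287$ always, and $(q-1)t<0.45$ for $q\ge4$. Using $1-x_r\ge(q-1)t\,[1-(q-2)t/2]$, we obtain for every $q\ge3$

$$x_r>\tfrac12,\qquad(q-1)t\le1.291\,(1-x_r),\qquad\lambda(1-x_r)\ge0.55.\tag{11}$$

Fix $\eta\le0.005$ and set

$$x=\eta+(1-\eta)x_r,\qquad d=\lambda/x,\qquad c=(q-1+w)d.$$

A vertex then has a Poisson($d$) number of children of each color other than its own. Mark boundary vertices with probability $x$. Mark an inner vertex if every other color is carried by a marked child, or if a coin of bias $\eta$ comes up. Marks have probability $x$ at every level.

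Let $\mu$ be the posterior vector of a vertex, and let $\mathbb E_j$ condition on its reference color being $j$. Define

$$B=\mathbb E_1\sqrt{\mu_2/\mu_1},\qquad z=\mathbb E_1\big[\sqrt{\mu_2/\mu_1}\,;\text{marked}\big],\qquad\zeta=(q-1)dz.$$

At a parent, $\sqrt{\mu_2/\mu_1}$ is the product over its children of

$$g=\sqrt{\frac{1-(1-w)\mu_2}{1-(1-w)\mu_1}}.$$

*The marked part.* For $j\ne1$, let $\alpha_j=d\,\mathbb E_j[g;\text{marked}]$. The Poisson product formula gives

$$z'\le B'\Big[\eta+\prod_{j\ne1}(1-e^{-\alpha_j})\Big].$$

The denominator of $g^2$ is at least $1-\mu_1\ge\mu_j$. It follows that

$$g\le\sqrt w+\sum_{l\ne2}\sqrt{\mu_l/\mu_2},\qquad g\le1+\sqrt{\mu_1/\mu_j}\quad(j\ge3).$$

By color symmetry, $\alpha_2\le d\sqrt w+\zeta$, and $\alpha_j\le\lambda+\zeta/(q-1)$ for $j\ge3$. Since $1-e^{-\lambda-s}\le(1-t)e^s$ for $s\ge0$, the product over $j\ge3$ is at most $(1-t)^{q-2}e^\zeta$. Finally, $(q-1)d=(1-t)/(tx)$ and $x\ge x_r>1/2$. Therefore

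$$\zeta'\le\frac{B'}t\Big[2\eta+(\zeta+d\sqrt w)\,e^\zeta\Big].\tag{12}$$

*The gain from unmarked vertices.* By Bayes' rule, the posteriors of the children of a vertex of color 1 form a Poisson process. Its intensity is $dq\,[1-(1-w)\mu_1]$ times the unconditioned law of $\mu$. Exchanging colors 1 and 2, we find

$$-\ln B'=\frac{dq}2\,\mathbb E\Big(\sqrt{1-(1-w)\mu_1}-\sqrt{1-(1-w)\mu_2}\Big)^2\ge\frac{dq}2\,\mathbb E(u_1-u_2)^2-dq\sqrt w,$$

where $u_j=1-\sqrt{1-\mu_j}$. Color symmetry and Jensen's inequality give

$$\frac q2\,\mathbb E(u_1-u_2)^2=\frac1{q-1}\,\mathbb E_1\sum_{j<l}(u_j-u_l)^2\ge\mathbb E_1(u_1-\bar u)^2,$$

where $\bar u$ is the average of $u_2,\dots,u_q$. The function $1-\sqrt{1-s}$ is superadditive, so $\bar u\le(1-\sqrt{\mu_1})/2$. In terms of $X=\sqrt{(1-\mu_1)/\mu_1}$, this gives

$$(u_1-\bar u)^2\ge\Psi(X):=\Big(\frac12+\frac{1/2-X}{\sqrt{1+X^2}}\Big)_+^2.$$

The function $\Psi$ is nonincreasing, is positive on $[0,4/3)$, and satisfies $\Psi(X)\ge1-3X$. Also $X\le\sum_{l\ne1}\sqrt{\mu_l/\mu_1}$. Marked vertices thus contribute at least $\lambda-3\zeta$ to $d\,\mathbb E_1\Psi(X)$.

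Suppose that $B\le t$. By (11),

$$\mathbb E_1[X\mid\text{unmarked}]\le\frac{(q-1)t}{(1-\eta)(1-x_r)}<1.3,\qquad d(1-x)>\frac12.$$

Markov's inequality shows that an unmarked vertex has $X\le1.32$ with probability at least $1/66$. Unmarked vertices therefore contribute at least the absolute constant $\kappa_0=\Psi(1.32)/132>0$. We conclude that

$$B'\le t\,\exp\big(3\zeta-\kappa_0+dq\sqrt w\big).\tag{13}$$

*Proof of Theorem 1 for coloring.* Take $\eta=\kappa_0^2/64$, and any $w>0$ with $dq\sqrt w\le\eta$. Assume that $B\le t$ and $\zeta\le\kappa_0/8$, as is true on the boundary. Then (13) gives $B'\le te^{-\kappa_0/2}$, and (12) gives

$$\zeta'\le e^{-3\kappa_0/8}\big(\kappa_0/8+3\eta\big)\le\kappa_0/8.$$

So $B\le t<1$ at every level, and the model is glassy. Letting $w\to0$ and using (11),

$$c_g\le\frac{(q-1)\lambda}x\le c_r-\eta(q-1)\lambda(1-x_r)\le c_r-\frac{\eta q}3.\qquad∎$$

## The bottoms of the states

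The equations for a followed state can lose their correlation with $\sigma$ on cooling [9]. So $e_n\to0$ does not by itself show that the zero energy configurations belong to the state, and we also construct a path to them.

We do this on the *planted instance* [10]. There $\sigma$ is uniform on $N$ variables, and $\lfloor cN/k\rfloor$ constraints are drawn independently, each with probability proportional to the weight it gives to $\sigma$. This instance converges locally in probability to our tree.

**Theorem 2.** *Consider coloring with $q\ge3$, or any $R$ in our class.*

*(a) For each $c_1<c_r$ there is $T_0>0$ such that the following holds for $c\le c_1$ and $0<T_p\le T_0$. The state is a canyon. Moreover, for each $\delta>0$ there is $K$ such that, with probability tending to one, the planted instance admits a sequence of moves from $\sigma$ with these properties:*

- *Each move changes at most $K$ variables and does not raise the energy.*
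- *At most $\epsilon^{1/3}N$ variables are ever changed.*
- *The final energy is at most $\delta N$.*

*(b) If $c>c_r$ and $c\notin\mathcal X$, then for all small enough $T_p>0$ the state is glassy and is a valley.*

*Proof of (a).* Let $L$ be the first depth at which the noiseless freezing probability at $c_1$ is at most $\epsilon$. By (2), $L=O(\ln\ln(1/\epsilon))$, so any constant raised to the power $L$ is $\epsilon^{-o(1)}$. All estimates below are uniform in $c\le c_1$.

Call a tree *loose* if its first $L$ generations contain no defect and $\sigma$ at depth $L$ does not freeze its root. A tree fails to be loose with probability at most $\epsilon+\epsilon D^L=\epsilon^{1-o(1)}$. This also bounds $p_L$, so (2) gives $p_n\to0$ for small $\epsilon$.

A constraint can be satisfied, for any value of one of its variables, when each of the others has two available values. If no variable of the central constraint is determined, every ground state therefore satisfies it. Hence $e_n\le kp_n\to0$.

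Now call a constraint *bad* if it is a defect, or if one of the $k$ branches obtained by deleting it is not loose. Let $V_0$ be the set of variables in bad constraints, and $V_1$ the set of variables within distance $L$ of $V_0$. The root $o$ lies in $V_0$ with probability at most $\epsilon^{1-o(1)}$.

*The components of $V_1$ are finite.* Put $H=2L+2$, and let $\mathcal B$ be the ball of radius $2H$ around $o$. Then $\mathbb E|\mathcal B|^2=\epsilon^{-o(1)}$. Our tree is a local limit of finite instances, so it obeys the mass transport principle [11]. This gives

$$\mathbb P(\mathcal B\cap V_0\ne\emptyset)\le\mathbb E|\mathcal B\cap V_0|=\mathbb E\big[|\mathcal B|\,;\,o\in V_0\big]\le\epsilon^{1/2-o(1)}.\tag{14}$$

In particular, $\mathbb P(o\in V_1)<\epsilon^{1/3}$ for small $\epsilon$.

Cut the tree into blocks of $2H$ generations. Define the offspring of the top variable of a block to be its descendants $2H$ generations down whose ancestor halfway down lies in $V_1$. Membership of $V_1$ depends only on the ball of radius $2L+1<H$, so this defines a Galton–Watson process. By (14) and the Cauchy–Schwarz inequality, its mean is at most $\epsilon^{1/4-o(1)}<1$. An infinite component of $V_1$ containing $o$ would make it survive. So the component of $o$ is almost surely finite.

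*A finite component can be repaired.* Root the component at any of its variables. Consider all constraints that meet it, and hold the variables outside it at $\sigma$. Let $\Lambda_v$ be the set of values of $v$ for which all of these constraints below $v$ can be satisfied. We show by induction from the leaves that $\sigma_v\in\Lambda_v$ for every $v$, and that $\Lambda_v$ contains all values when $v\in V_0$.

If $v\notin V_0$, none of its constraints is a defect, and we keep $\sigma$ on its children.

If $v\in V_0$, consider a child constraint. If it is bad, its children are in $V_0$ and have all values available. If it is not bad, each child has a loose branch. That child can take a second value by changing only variables within distance $L$ of $v$, all of which belong to the component. The variables at depth $L$ in the branch stay at $\sigma$, which is allowed by induction. In both cases every child has two available values, so the constraint permits any value of $v$. This completes the induction.

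No constraint meets two components, so repairs do not interfere. On the planted instance, repair in turn each component that has at most $K$ variables and whose neighborhood of radius $2H$ is a tree. No such move raises the energy. By local convergence, fewer than $\epsilon^{1/3}N$ variables change, and the density of unrepaired defects tends to zero as $N\to\infty$ and then $K\to\infty$.

*Proof of (b).* We linearize (1) at $\epsilon=y=0$. To first order in $y$, the root is wrongly determined only if there is one warning against its reference value.

For Boolean constraints, let the root have position $i$, let the wrongly determined child be $j$, and let $S$ be the set of correctly determined children. Such a warning is sent exactly when $(j,i,S,\pi)$ is pivotal. By (4), the mean number of these warnings is $c\phi'(x)y+O(y^2)$. There must also be no opposite warning, which has probability $e^{-c\phi(x)}$.

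For coloring, the mean number of warnings against the reference color is $cy/(q-1)$. Exactly one other color must receive no warning. This has probability $(q-1)e^{-s}(1-e^{-s})^{q-2}$, where $s=cx/(q-1)$.

In both cases the second coordinate of $\Phi_0(x,y)$ is $F'(x)y+O(y^2)$. Let $x_c>0$ be the largest fixed point of $F$. The Jacobian of $\Phi_0$ at $(x_c,0)$ is triangular, with both eigenvalues equal to $F'(x_c)\in[0,1)$. In a suitable norm, any small ball around this point is thus mapped into itself by $\Phi_\epsilon$ for all small enough $\epsilon$. The noiseless orbit of $(1,0)$ converges to $(x_c,0)$, so the noisy orbit enters the ball and stays there.

It follows that $x_n-y_n$ stays bounded away from zero. Guessing the optimal value when the root is determined then beats a random guess, so the state is glassy.

Moreover, with probability bounded below, a variable receives no warning against its reference value and at least two against each other value. Suppose that this happens to all $k$ variables of the central constraint, and that this constraint is a defect. Then every ground state violates it. Hence $\liminf e_n>0$. ∎

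## Relation to earlier work

The Kesten–Stigum bound [12] gives $c_d\le(q-1)^2$ for coloring. This is below $c_r$ for $q=3$ and $q=4$, but not for $q=5$, where $c_r\approx14.04$. Sly and Zhang [8] proved a gap linear in $q$ above an unspecified large $q_0$, on Poisson and on regular trees. They did so by constructing a distribution of posteriors that the recursion improves. On Poisson trees, Theorem 1 removes the restriction on $q$ and allows a positive temperature.

Numerical solutions of the cavity equations have long shown $c_d<c_r$ in particular models. Budzynski and Semerjian [13] estimated the coloring gap to be about $0.129\,q$ for large $q$, far larger than our $\gamma q$. We know of no earlier criterion for the strict inequality over a whole class of constraints.

The quantity $B$ is the Bhattacharyya coefficient, a standard tool for stability in coding theory [14]. What we add is its restriction to an artificially sustained set of frozen variables, where the unfrozen ones supply the contraction. Poisson degrees matter for this. In locked problems, whose variables have degree at least two, clustering and freezing are predicted to coincide even for nonlinear constraints [15].

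The use of warnings to compute bottoms, and the role of rigidity as an obstacle to canyons, are due to [4,5]. Theorem 2(b) is a rigorous low temperature version of that argument. Semerjian [2] showed that a single variable can be changed by a finite rearrangement below $c_r$. Theorem 2(a) repairs a positive density of defects at once.

## Which landscapes have canyons

Call the landscape **canyon-dominated** at $c$ if it is glassy at some $T_p>0$, and every glassy state with $T_p>0$ is a canyon. The definition in [4] tests only the state at $T_d$. Our existence statement covers that state too. Our nonexistence statement concerns the definition just given.

**Theorem 3.** *Consider the Poisson tree.*

*(a) For coloring with $q\ge3$, and for every non-affine $R$ in our class, there is $c_*\in(c_g,c_r)$ such that the landscape is canyon-dominated for all $c\in(c_g,c_*)$. In this interval, the conclusions of Theorem 2(a) hold for every $0<T_p\le T_d(c)$. On the whole interval $(c_g,c_r)$, all sufficiently cold states are glassy canyons.*

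*(b) For every affine $R$ in our class, $c_d=c_g=c_r$, and the landscape is not canyon-dominated at any $c$ outside the finite set $\mathcal X$. For XOR-SAT it is never canyon-dominated.*

*Proof.* (a) By Theorem 1 the interval $(c_g,c_r)$ is nonempty. At each of its points, Lemma 1 and Theorem 2(a) show that all small $T_p>0$ give glassy canyons.

Fix $c_1$ in this interval, and take $T_0$ from Theorem 2(a). By Lemma 1, every glassy temperature at connectivity $c$ has $\epsilon\le p_0(1-c_g/c)$. Since $c_g>0$ (the tree must be infinite), $T_d(c)\to0$ as $c\downarrow c_g$. So $T_d(c)\le T_0$ on some interval $(c_g,c_*)$ with $c_*\le c_1$.

(b) At $T_p=0$ the posterior is uniform on the solutions of a linear system, so the root is either frozen or unbiased. Hence $c_d=c_r$. By Lemma 1, there is then no glassy state with $T_p>0$ for $c\le c_r$. For $c>c_r$ outside $\mathcal X$, Theorem 2(b) provides glassy valleys. This excludes canyon domination and gives $c_g=c_r$. For XOR-SAT the set $\mathcal X$ is empty. ∎

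## Conclusions

On Poisson trees, canyons occur for every coloring problem with $q\ge3$. Among balanced Boolean constraints without repeated coordinates, linearity is the only obstruction to a canyon-dominated phase. A single partial assignment that leaves a variable biased without fixing it is enough to separate clustering from rigidity and to open such a phase. The same line between affine and non-affine constraints separates easy from hard counting problems [16].

We have not located the upper end of the canyon-dominated phase, nor proved that the two-temperature equations of [4] converge at intermediate temperatures. Our finite-size statement concerns planted instances, which represent uniformly random ones only above the Kauzmann temperature. Fixed degrees and unbalanced constraints such as $k$-SAT remain to be treated.
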